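# The Dimension of the Set of Slow Targets in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning with squared loss from a compact, possibly nonconvex class $F$ in a $D$-dimensional function space. Most targets are known to have sample complexity $O(1/\varepsilon)$, but a target can be much harder even when its best approximation in $F$ is unique. We determine how many such targets there can be. For every $D\ge2$ and $1<\gamma\le2$ we find the largest possible Hausdorff dimension of the set of those with sample complexity $\varepsilon^{-\gamma+o(1)}$. The formula changes at $\gamma=4/3$ and, when $D\ge3$, again at $\gamma=3/2$. We also find the largest dimension of the set of targets that are this hard along some sequence of accuracies, and it is strictly greater.

## 1 Introduction

For agnostic learning with squared loss, a convex class of finite dimension needs roughly $1/\varepsilon$ examples to reach accuracy $\varepsilon$ [9]. Mendelson and Williamson [13] showed that a nonconvex class has the same rate at most targets, with a constant depending on the target. The constant is $1/(1-\alpha)$, where $1/\alpha$ is the factor by which the segment from the best approximation to the target can be prolonged without changing the best approximation. It blows up at the set $\mathrm{nup}(F)$ of targets with several best approximations. Mendelson extended this upper bound in [11]. In [12] he proved a slow uniform rate for empirical minimization, using targets that approach $\mathrm{nup}(F)$ as the sample grows.

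These results leave out a third kind of target, since uniqueness of the best approximation does not force $\alpha<1$. If $F$ is an arc of the parabola $\{(x,x^2)\}$ around its vertex and the target is $(0,1/2)$, the excess risk is $x^4$ and the sample complexity is of order $\varepsilon^{-3/2}$. Schötz [14] constructed sets for which projected means converge arbitrarily slowly at a prescribed point, and Yang and Yuan [15] relate local minimax rates to the geometry at a given point. The theory of universal rates [7] also concerns fixed targets, but does not measure how many of them are slow.

Less is known about the size of the slow set. In dimension $D$ it has measure zero, by Alexandrov's theorem on second derivatives of convex functions. For a $C^\infty$ closed submanifold it consists of optimal focal points, which have dimension at most $D-2$ [10]. The set $\mathrm{nup}(F)$ itself has dimension at most $D-1$ [4].

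We ask how large the set of targets outside $\mathrm{nup}(F)$ with sample complexity $\varepsilon^{-\gamma+o(1)}$ can be for an arbitrary class. For $D\ge3$ its largest possible Hausdorff dimension is

$$
s_D(\gamma)=\begin{cases}
D-4+\dfrac4\gamma, & 1<\gamma\le \frac43,\\[2mm]
D+3-3\gamma, & \frac43\le\gamma\le\frac32,\\[2mm]
D-2+\dfrac{2-\gamma}{2\gamma-2}, & \frac32\le\gamma\le2.
\end{cases}\tag{1}
$$

For $D=2$ the answer $s_2(\gamma)$ is given by the first line for $\gamma\le4/3$ and by the third line for $\gamma\ge4/3$. Thus for $\gamma<4/3$ the slow targets can have larger dimension than $\mathrm{nup}(F)$, while for $\gamma=2$ they always have codimension at least two.

If we only require sample complexity at least $\varepsilon^{-\gamma+o(1)}$ along a sequence of accuracies, the largest dimension is $D-2+2/\gamma$. The upper bound in this statement is essentially that of Buczolich and Seuret [3] for Hölder exponents of convex functions. We show that it is attained by a learning problem.

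The smaller value (1) does not come from convexity alone. It uses the fact that near-best approximations lie close to a sphere around the target, so that those at different scales cannot be collinear. We turn this into a dimension bound by a packing argument in the spirit of cap coverings [2] and of the stratification of singular points of convex functions [1]. The matching classes are random, and their analysis borrows the energy method for self-affine sets [5, 8].

Section 2 expresses the sample complexity geometrically. Section 3 proves the upper bounds, and section 4 constructs classes that attain them.

## 2 Definitions, Notation and Preliminary Results

Let $X$ have distribution $\mu$, and let $V\subset L_2(\mu)$ be a space of bounded functions of dimension $D\ge2$. We identify $V$ with Euclidean $\mathbb R^D$ through the $L_2(\mu)$ norm $\|\cdot\|$. The class $F$ is a nonempty compact subset of $V$, and $d_F$ is the distance to it. We write $a\lesssim b$ if $a\le Cb$ for a constant independent of the scale under consideration, and $a\asymp b$ if also $b\lesssim a$.

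The label $Y$ is bounded and $\mathrm{Var}(Y|X)$ is bounded away from zero. Differences of risks in $F$ depend only on the orthogonal projection $\theta$ of $\mathbb E(Y|X)$ onto $V$, which we call the *target*. Every $\theta\in V$ occurs: add an independent random sign to $\theta(X)$.

A target $\theta\notin\mathrm{nup}(F)$ has a unique nearest point $f_\theta\in F$. For $f\in F$ put

$$
u=f-f_\theta,\qquad \mathcal E_\theta(f)=\|f-\theta\|^2-\|f_\theta-\theta\|^2,\qquad \mathcal L_f=(f(X)-Y)^2-(f_\theta(X)-Y)^2 .
$$

Then $\mathbb E\mathcal L_f=\mathcal E_\theta(f)$. We drop the subscript of $\mathcal E$ when $\theta$ is fixed, and write $u_i=f_i-f_\theta$. By compactness and uniqueness, $\mathcal E(f)\to0$ if and only if $u\to0$.

The following is the sample complexity of [13], for a fixed $\mu$ and with the observed labels in the loss. The mean over $n$ independent examples is denoted by $\mathbb E_n$.

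**Definition 1.** *Fix $0<\delta<1/2$. Let $C_F(\varepsilon,\delta,Y)$ be the least positive integer such that, for all $n$ at least as large,*

$$\Pr\{\exists f\in F:\ \mathbb E_n\mathcal L_f<\varepsilon,\ \mathbb E\mathcal L_f\ge2\varepsilon\}<\delta .$$

*Let $\gamma^+(\theta)$ and $\gamma^-(\theta)$ be the upper and lower limits of $\log C_F(\varepsilon,\delta,Y)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Define subsets of $V\setminus\mathrm{nup}(F)$ by*

$$S^+_\gamma(F)=\{\gamma^+\ge\gamma\},\qquad S^-_\gamma(F)=\{\gamma^-\ge\gamma\},\qquad S_\gamma(F)=\{\gamma^+=\gamma^-=\gamma\}.$$

The next lemma, whose proof is standard, shows that $\gamma^\pm$ depend only on $F$ and $\theta$ and are at most 2. It also shows that they are unchanged when $F$ and $\theta$ are rescaled together, so the examples of section 4 can be realized with labels in $[-1,1]$.

**Lemma 1.** *Let $M(\varepsilon)$ be the maximum of 1 and of $\|u\|^2/\mathcal E(f)^2$ over all $f\in F$ with $\mathcal E(f)\ge2\varepsilon$. Then $C_F(\varepsilon,\delta,Y)\asymp M(\varepsilon)$.*

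*Proof.* We have $\mathcal L_f=u(X)^2+2u(X)(f_\theta(X)-Y)$. Expanding $u$ in a basis of $V$ writes this as a combination of finitely many fixed bounded functions, with coefficients $O(\|u\|)$. Hence there is a random variable $Z_n$ with $\mathbb EZ_n^2\lesssim1/n$ such that

$$|\mathbb E_n\mathcal L_f-\mathcal E(f)|\le Z_n\|u\|\quad\text{for all }f\in F.\tag{2}$$

The event in definition 1 implies $Z_n^2\ge1/(4M(\varepsilon))$, so Markov's inequality gives the upper bound.

For the lower bound we may assume that $M=M(\varepsilon)$ is large. Let $f$ attain it. We have $|\mathcal L_f|\lesssim\|u\|$ and $\mathrm{Var}\,\mathcal L_f\ge4\mathbb E[u^2\mathrm{Var}(Y|X)]\gtrsim\|u\|^2$. By the Berry–Esseen theorem,

$$\Pr\{\mathbb E_n\mathcal L_f<0\}\ge \tfrac12-C\sqrt{n/M}-C/\sqrt n .$$

This is at least $\delta$ for $n=\lfloor cM\rfloor$ with a small constant $c$. ∎

Throughout, $\gamma\in(1,2]$ is paired with

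$$\kappa=\frac2{2-\gamma}\in(2,\infty].$$

The values $\gamma=4/3$ and $\gamma=3/2$ correspond to $\kappa=3$ and $\kappa=4$. For finite $\kappa>2$ consider these conditions on a target.

- $(I_\kappa)$ There are $f\ne f_\theta$ arbitrarily close to $f_\theta$ with $\mathcal E(f)\le\|u\|^\kappa$.
- $(E_\kappa)$ For every small $h>0$ there is $f$ with $\|u\|\ge h$ and $\mathcal E(f)\le h^{\kappa-1}\|u\|$.
- $(P_\kappa)$ For every small $h>0$ there is $f$ with $\|u\|=h^{1+o(1)}$ and $\mathcal E(f)\le h^{\kappa+o(1)}$.
- $(L_\kappa)$ As $f\to f_\theta$ in $F$, $\mathcal E(f)\ge\|u\|^{\kappa+o(1)}$.

**Lemma 2.** *Let $\theta\notin\mathrm{nup}(F)$.*

1. *$\theta\in S^+_\gamma(F)$ if and only if $(I_{\kappa'})$ holds for all $2<\kappa'<\kappa$.*
2. *If $\theta\in S^-_\gamma(F)$, then $(E_{\kappa'})$ holds for all $2<\kappa'<\kappa$.*
3. *For $\gamma<2$, $\theta\in S_\gamma(F)$ if and only if $(P_\kappa)$ and $(L_\kappa)$ hold.*

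*Proof.* Let $\gamma'=2-2/\kappa'$. Suppose that $M(\varepsilon)\ge\varepsilon^{-\gamma'}$, and let $f$ attain it. Then

$$2\varepsilon\le\mathcal E(f)\le\varepsilon^{1-1/\kappa'}\|u\|.\tag{3}$$

So $\mathcal E(f)\le\|u\|^{\kappa'}$, and $f\to f_\theta$ as $\varepsilon\to0$. Conversely, $0<\mathcal E(f)\le\|u\|^{\kappa'}$ gives $M(\mathcal E(f)/2)\ge\mathcal E(f)^{-\gamma'}$. This proves the first claim, and also that $\gamma^+\le\gamma$ is equivalent to $(L_\kappa)$. The second claim follows from (3) with $\varepsilon=h^{\kappa'}$.

For the third, assume $(L_\kappa)$, so that $\|u\|/\mathcal E(f)\le\mathcal E(f)^{-\gamma/2+o(1)}$. If $M(\varepsilon)=\varepsilon^{-\gamma+o(1)}$, its maximizer must have $\mathcal E(f)=\varepsilon^{1+o(1)}$ and $\|u\|=\varepsilon^{1/\kappa+o(1)}$, which gives $(P_\kappa)$. Conversely, under $(L_\kappa)$ the functions in $(P_\kappa)$ have $\mathcal E(f)=h^{\kappa+o(1)}$. Taking $h=\varepsilon^{1/\kappa-\eta}$ gives $M(\varepsilon)\ge\varepsilon^{-\gamma+O(\eta)}$ for every small $\eta>0$. ∎

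The exponent also describes the learning curve of empirical minimization, and no rule with values in $F$ improves on it locally.

**Corollary 1.** *Let $\theta\in S_\gamma(F)$ with $1<\gamma<2$. An empirical minimizer $\hat f_n$ satisfies $\mathbb E\,\mathcal E(\hat f_n)=n^{-1/\gamma+o(1)}$. If $\|\theta\|_\infty<1$ and the labels are signs whose conditional mean is the target, then every rule with values in $F$ has expected excess risk at least $n^{-1/\gamma+o(1)}$ at some target within distance $n^{-1/2}$ of $\theta$.*

*Proof.* By (2), $\mathcal E(\hat f_n)\le Z_n\|\hat f_n-f_\theta\|$. With $(L_\kappa)$ this gives $\mathcal E(\hat f_n)\lesssim Z_n^{\kappa'/(\kappa'-1)}$ for every $\kappa'>\kappa$. The upper bound follows because $\kappa/(\kappa-1)=2/\gamma$.

Put $\sigma=n^{-1/2}$. By $(P_\kappa)$ there is $f$ with $\|u\|=\sigma^{1/(\kappa-1)+o(1)}$ and $\mathcal E(f)\le\sigma\|u\|$. By the Berry–Esseen and Markov inequalities, with probability bounded below, $\mathbb E_n\mathcal L_f\le-\sigma\|u\|$ and $Z_n\lesssim\sigma$. On this event (2) forces $\|\hat f_n-f_\theta\|\gtrsim\|u\|$, and $(L_\kappa)$ gives the lower bound.

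Finally let $\theta'=\theta+\sigma u/\|u\|$. A member of $F$ within $\|u\|/4$ of $f_\theta$ is worse than $f$ at $\theta'$ by at least $\sigma\|u\|/2$. Every other member has excess risk at least $\|u\|^{\kappa+o(1)}$ at $\theta$. The two sample distributions have bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies. ∎

We write $\dim$ for Hausdorff dimension and $\mathcal H^s_\infty(A)$ for the infimum of $\sum_i(\mathrm{diam}\,U_i)^s$ over countable covers of $A$. If $\mathcal H^s_\infty(A)=0$ then $\dim A\le s$. For lower bounds we use the following classical facts.

**Theorem 1 ([6], chapters 4 and 7).**

1. *If a compact set $A$ carries a probability measure $\pi$ with $\iint\|x-y\|^{-s}d\pi\,d\pi<\infty$, then $\dim A\ge s$.*
2. *Suppose that in a nested construction each closed interval of level $n-1$ contains at least $m_n\ge2$ intervals of level $n$, separated by gaps at least $\Delta_n$, where $\Delta_n$ decreases. Then the limit set has dimension at least $\liminf_n\log(m_1\cdots m_{n-1})/(-\log(m_n\Delta_n))$.*
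3. *If the sections of $A\subset\mathbb R^k\times\mathbb R$ over all points of an interval are nonempty and have dimension at least $s$, then $\dim A\ge s+1$.*

## 3 Upper Bounds for Arbitrary Classes

The main result of this section is theorem 2. The idea is that the near-best approximations of a target span a small convex body near the boundary of a union of balls. Targets whose bodies overlap substantially are close to each other, and there is little room for disjoint bodies.

Targets in $F$ have $\mathcal E(f)=\|u\|^2$ and satisfy none of $(I_\kappa)$, $(E_\kappa)$, $(P_\kappa)$. So we consider only $\theta\notin F\cup\mathrm{nup}(F)$. Put $R=d_F(\theta)$ and $\nu=(\theta-f_\theta)/R$. Then

$$\mathcal E(f)=\|u\|^2-2R\langle u,\nu\rangle.\tag{4}$$

We first thicken the class.

**Lemma 3.** *Let $0<t<R$ and $F_t=\{d_F\le t\}$. Then $\theta\notin F_t\cup\mathrm{nup}(F_t)$. Condition $(P_\kappa)$ passes from $F$ to $F_t$. Conditions $(I_\kappa)$ and $(E_\kappa)$ pass to $F_t$ with any smaller exponent.*

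*Proof.* A nearest point of $F_t$ lies in the ball of radius $t$ around a nearest point of $F$, so it is $f_\theta+t\nu$. The map that moves each point a distance $t$ towards $\theta$ sends $F$ into $F_t$ and is bi-Lipschitz on $\{f:\|f-\theta\|\ge R\}$. It does not increase excess risk, because $(r-t)^2-(R-t)^2\le r^2-R^2$ for $r\ge R$. ∎

Hausdorff dimension is stable under countable unions, and the bounds we will prove under these three conditions are continuous in $\kappa$. We may therefore assume that *$F$ is a union of closed balls of a fixed radius $t$*. Such a ball containing $f_\theta$ has centre $f_\theta-t\nu$. Consequently, for $\varepsilon\le t$,

$$f_\theta-\varepsilon\nu+p\in F\quad\text{whenever }p\perp\nu,\ \|p\|^2\le t\varepsilon,\tag{5}$$

and by (4) these points have excess risk $O(\varepsilon)$.

**Definition 2.** *Let $0<\varepsilon\le w\le1$. An $(\varepsilon,w)$-frame at $\theta$ is a matrix $T$ of rank $D$ with the following columns:*

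- *$\sqrt\varepsilon\,e_1,\dots,\sqrt\varepsilon\,e_{D-1}$, where $(e_i)$ is an orthonormal basis of $\nu^\perp$;*
- *at most three vectors $\lambda u$, where $f\in F$, $0\le\lambda\le1$, $\lambda\mathcal E(f)\le\varepsilon$ and $\lambda\|u\|^2\le w$.*

*Let $k_1\ge\dots\ge k_D$ be its singular values, let $|T|=k_1\cdots k_D$, and let $B_T$ be an ellipsoid with semi-axes $\varepsilon/k_i$. The $s$-cost of the frame is*

$$c_s(T)=w\,\mathcal H^s_\infty(B_T)/|T|.$$

Covering $B_T$ by balls of radius $\varepsilon/k_1$, or by balls of radius $\varepsilon/k_2$, gives respectively

$$c_s(T)\lesssim\frac{w\,\varepsilon^s\,k_1^{D-s}}{|T|^2},\qquad c_s(T)\lesssim\frac{w\,\varepsilon^s\,k_1k_2^{D-1-s}}{|T|^2}.\tag{6}$$

**Lemma 4.** *Let $s,\eta>0$. The set of targets which have $(\varepsilon,w)$-frames with $c_s(T)\le\varepsilon^\eta$ for arbitrarily small $w$ has dimension at most $s$.*

*Proof.* Split the set into countably many pieces $\Theta$ of the following kind. There are points $\theta_0,f_0$ at distance $10r>0$ such that $\|\theta-\theta_0\|\le r$ and $\|f_\theta-f_0\|\le r$ for all $\theta\in\Theta$. Fix one piece; constants may depend on it. Set

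$$\Lambda(g)=\sup_{\theta\in\Theta}\big(d_F(\theta)^2-\|g-\theta\|^2\big).$$

On the ball $B(f_0,2r)$, each function in the supremum increases at rate at least $14r$ in the direction of $\theta_0-f_0$. So does $\Lambda$, and Fubini's theorem gives

$$\mathrm{vol}\{g\in B(f_0,2r):|\Lambda(g)|\le v\}\lesssim v\qquad(v>0).\tag{7}$$

Fix small dyadic numbers $\varepsilon_0\le w_0$. Let $\Theta'$ consist of those $\theta\in\Theta$ that have a frame of cost at most $\varepsilon^\eta$ with $\varepsilon\in(\varepsilon_0/2,\varepsilon_0]$ and $w\in(w_0/2,w_0]$. Choose one such frame $T_\theta$ for each. For a large constant $C$, let $K_\theta$ be the set of means of probability measures $\pi$ on $F$ satisfying

$$\int\mathcal E_\theta\,d\pi\le C\varepsilon_0,\qquad\int\|f-f_\theta\|^2d\pi\le Cw_0 .$$

We need three properties of these convex sets.

First, $K_\theta$ contains a translate of $c[0,v]$ for each column $v$ of $T_\theta$, with a fixed $c>0$. For the tangential columns this follows from (5). For a column $\lambda u$, use the measure with mass $\lambda$ at $f$ and $1-\lambda$ at $f_\theta$. Averaging these segments shows that $K_\theta\supset g_\theta+2J_\theta$ for some point $g_\theta$, where $J_\theta$ is the image under $T_\theta$ of a centred ball of fixed radius.

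Second, let $g\in K_\theta$ be the mean of $\pi$. Then $g\in B(f_0,2r)$ if $w_0$ is small. For every $\theta'$,

$$d_F(\theta')^2\le\int\|f-\theta'\|^2d\pi\le\|g-\theta'\|^2+Cw_0 .$$

Also $\|g-\theta\|^2\le d_F(\theta)^2+C\varepsilon_0$ by Jensen's inequality. Hence $|\Lambda(g)|\le Cw_0$.

Third, for $f,f'\in F$,

$$-2\langle\theta-\theta',f-f'\rangle=\mathcal E_\theta(f)+\mathcal E_{\theta'}(f')-\mathcal E_\theta(f')-\mathcal E_{\theta'}(f)\le\mathcal E_\theta(f)+\mathcal E_{\theta'}(f').$$

Integration gives

$$\langle\theta-\theta',g-g'\rangle\ge-C\varepsilon_0\qquad(g\in K_\theta,\ g'\in K_{\theta'}).\tag{8}$$

Now choose a maximal set $\Theta''\subset\Theta'$ for which the ellipsoids $g_\theta+J_\theta$ are disjoint. It is countable, and by (7) and the second property,

$$\sum_{\theta\in\Theta''}|T_\theta|\lesssim w_0 .$$

For any $\theta'\in\Theta'$, maximality provides $\theta\in\Theta''$ and a point $g'\in K_{\theta'}\cap(g_\theta+J_\theta)$. Since $g'+J_\theta\subset K_\theta$, inequality (8) gives $|\langle\theta-\theta',e\rangle|\le C\varepsilon_0$ for every $e\in J_\theta$. Thus $\theta'$ lies in an ellipsoid centred at $\theta$, determined by $\theta$, whose semi-axes are comparable to those of $B_{T_\theta}$. Therefore

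$$\mathcal H^s_\infty(\Theta')\lesssim\sum_{\theta\in\Theta''}\mathcal H^s_\infty(B_{T_\theta})\lesssim\frac{\varepsilon_0^\eta}{w_0}\sum_{\theta\in\Theta''}|T_\theta|\lesssim\varepsilon_0^\eta .$$

For every $v>0$, the sets $\Theta'$ with $\varepsilon_0\le w_0\le v$ cover $\Theta$. The sum of $\varepsilon_0^\eta$ over these dyadic pairs tends to zero with $v$, so $\mathcal H^s_\infty(\Theta)=0$. ∎

To estimate $|T|$ we use coordinates that amount to an inversion about $f_\theta$. Suppose that $u\to0$ and $\mathcal E(f)=o(\|u\|^2)$. By (4) we can write

$$u=y(z+\nu),\qquad z\perp\nu,\qquad y\sim\frac{\|u\|^2}{2R},\qquad\|z\|\sim\frac{2R}{\|u\|}.\tag{9}$$

**Lemma 5.** *Let $f_1,\dots,f_q$ be as in (9), with $q\le\min(3,D)$ and $\|u_i\|\ge h$. Suppose that $h^2\mathcal E(f_i)/\|u_i\|^2\le\varepsilon\le h^2$ for each $i$. The columns $h^2u_i/\|u_i\|^2$ then define an $(\varepsilon,h^2)$-frame with $k_1\lesssim h$. For each $l\le q$,*

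$$|T|\gtrsim h^{2l}\,\varepsilon^{(D-l)/2}\,\|(z_2-z_1)\wedge\dots\wedge(z_l-z_1)\|,$$

*where the last factor is 1 when $l=1$.*

*Proof.* Take $\lambda_i=h^2/\|u_i\|^2$. All columns have length at most $h$, so $k_1\lesssim h$. By (9), the $i$th new column is $z_i+\nu$ times a number comparable to $h^2$.

The matrix $TT^*$ does not depend on the basis of $\nu^\perp$. Choose $D-l$ of the basis vectors orthogonal to $z_2-z_1,\dots,z_l-z_1$. The corresponding columns, together with the first $l$ new columns, form a square matrix whose determinant has the stated order. By the Cauchy–Binet formula, $|T|$ is at least its absolute value. The case $l=1$ shows that $T$ has rank $D$. ∎

Using one, two and three near-best approximations gives the three parts of the upper bound.

**Theorem 2.** *For every compact $F\subset V$ and every $1<\gamma\le2$,*

$$\dim S^+_\gamma(F)\le D-2+\frac2\gamma,\qquad\dim S^-_\gamma(F)\le D-4+\frac4\gamma,\qquad\dim S_\gamma(F)\le s_D(\gamma).$$

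*When $D=2$, the last bound also holds for $S^-_\gamma(F)$.*

*Proof.* By lemmas 2 and 3 it suffices to bound the dimension of the targets satisfying $(I_\kappa)$, $(E_\kappa)$ or $(P_\kappa)$ for finite $\kappa$. The case $\gamma=2$ follows from the first two conditions by letting $\kappa\to\infty$. Constants below may depend on $\theta$. They are absorbed by decreasing the exponent in lemma 4.

*One approximation.* Under $(I_\kappa)$, apply lemma 5 with $h=\|u\|$ and $\varepsilon=h^\kappa$. Then $|T|\gtrsim h^2\varepsilon^{(D-1)/2}$, and for $s\le D$ the first bound in (6) gives

$$c_s(T)\lesssim h^{\kappa-2-(D-s)(\kappa-1)} .$$

By lemma 4 the dimension is at most $D-(\kappa-2)/(\kappa-1)=D-2+2/\gamma$.

*Two approximations.* Assume $(E_\kappa)$ and put

$$H(\sigma)=\max\{\|u\|:f\in F,\ \mathcal E(f)\le\sigma\|u\|\}.$$

This function is nondecreasing and tends to zero as $\sigma\to0$. For small $\sigma$ it satisfies $H(\sigma)\ge\sigma^{1/(\kappa-1)}$.

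We claim that there are pairs $f_1,f_2$ arbitrarily close to $f_\theta$ with

$$\|u_1\|\ge2\|u_2\|>0,\qquad\mathcal E(f_i)\lesssim\|u_2\|^{\kappa-1}\|u_i\|\quad(i=1,2).\tag{10}$$

If $H(\sigma/2)\le H(\sigma)/2$ for arbitrarily small $\sigma$, take the maximizers at $\sigma$ and $\sigma/2$. Otherwise, for any small $\sigma$, let $j$ be the least integer with $H(2^{-j}\sigma)\le H(\sigma)/2$. Then $H(2^{-j}\sigma)>H(\sigma)/4$, and we take the maximizers at $\sigma$ and $2^{-j}\sigma$. In both cases $\sigma\lesssim\|u_2\|^{\kappa-1}$, which proves (10).

Apply lemma 5 with $h=\|u_2\|$ and $\varepsilon=Ch^\kappa$. By (9) and (10), $\|z_2-z_1\|\gtrsim1/h$, so $|T|\gtrsim h^3\varepsilon^{(D-2)/2}$. The first bound in (6) gives

$$c_s(T)\lesssim h^{2(\kappa-2)-(D-s)(\kappa-1)} .$$

The dimension is therefore at most $D-2(\kappa-2)/(\kappa-1)=D-4+4/\gamma$. Since $S_\gamma\subset S^-_\gamma$, this also proves the third bound for $\gamma\le4/3$ and for $\gamma=2$.

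If $D=2$, then $k_2=|T|/k_1$, and the second bound in (6) gives

$$c_s(T)\lesssim h^2\varepsilon^sk_1^s\,|T|^{-1-s}\lesssim h^{s(\kappa-2)-1}.$$

So the dimension is also at most $1/(\kappa-2)=(2-\gamma)/(2\gamma-2)$. This settles $D=2$.

*Three approximations.* Let $D\ge3$ and $3<\kappa<\infty$, and assume $(P_\kappa)$. Fix a small $\eta>0$. Using $(P_\kappa)$ at the scales $\exp(-(1+\eta)^j)$, choose $f_j$ such that, for large $j$,

$$\|u_{j+1}\|=\|u_j\|^{1+\eta+o(1)},\qquad\mathcal E(f_j)\le\|u_j\|^{\kappa-\eta}.$$

By (9), eventually $\|z_{j+1}\|\ge2\|z_j\|$. Let $\ell_j$ be the line through $z_j$ and $z_{j+1}$. Let $d_j$ and $\Delta_j$ be its distances from the origin and from $z_{j+2}$, respectively.

The lines $\ell_j$ and $\ell_{j+1}$ meet at $z_{j+1}$, at an angle whose sine is

$$\Delta_j/\|z_{j+2}-z_{j+1}\|\le\Delta_j/\|z_{j+1}\|.$$

The point of $\ell_j$ nearest the origin is within $\|z_{j+1}\|$ of $z_{j+1}$, and hence within $\Delta_j$ of $\ell_{j+1}$. Thus $d_{j+1}\le d_j+\Delta_j$. It follows that

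$$d_j\le j^2(1+\Delta_j)\quad\text{for infinitely many }j.\tag{11}$$

Indeed, otherwise we would eventually have both $d_j>j^2$ and $d_{j+1}\le(1+j^{-2})d_j$, and the second inequality makes $(d_j)$ bounded.

For $j$ as in (11), apply lemma 5 to $f_j,f_{j+1},f_{j+2}$ with

$$h=\|u_{j+2}\|,\qquad\varepsilon=h^2\|u_j\|^{\kappa-2-\eta}=h^{\kappa+O(\eta)}.$$

Put $\zeta=\sqrt\varepsilon+h^2\Delta_j$. Since $\|z_{j+1}-z_j\|=h^{-1+O(\eta)}$, the cases $l=2$ and $l=3$ together give

$$|T|\gtrsim h^{3+O(\eta)}\,\zeta\,\varepsilon^{(D-3)/2}.$$

Every column of $T$ is within $O(\sqrt\varepsilon+h^2(1+d_j+\Delta_j))$ of the line through the origin parallel to $\ell_j$. By (11) this gives $k_2\lesssim j^2(\zeta+h^2)$, and $j^2=h^{-o(1)}$.

Take $s=D-2+\beta$ with $0<\beta<1$. The second bound in (6) yields

$$c_s(T)\lesssim h^{-3+O(\eta)}\,\varepsilon^{1+\beta}\,\frac{(\zeta+h^2)^{1-\beta}}{\zeta^2}.$$

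The right side decreases with $\zeta$, and $\zeta\ge\sqrt\varepsilon$. Hence

$$c_s(T)\lesssim h^{\kappa\beta-3+(1-\beta)\min(\kappa/2,\,2)+O(\eta)},$$

where the constant in $O(\eta)$ depends only on $\kappa$. For small $\eta$ the exponent is positive if $\kappa\le4$ and $\beta>6/\kappa-1$, or if $\kappa\ge4$ and $\beta>1/(\kappa-2)$. Lemma 4 gives the bounds $D-3+6/\kappa$ and $D-2+1/(\kappa-2)$, which are the last two lines of (1). ∎

## 4 The Lower Bounds

We now construct classes attaining the bounds for $S_\gamma$ and $S^+_\gamma$. They are unions of pieces of hyperplanes, which lets us replace the distance problem exactly by a simpler minimization.

Let $m\le D-1$, let $\Sigma\subset\mathbb R^m$ be a compact subset of $B(0,1/2)$, and let $\Psi:\Sigma\to\mathbb R$ be continuous. For $(a,b)\in\mathbb R^m\times\mathbb R$ put

$$G_{a,b}(x)=\Psi(x)+b\|x\|^2-\langle a,x\rangle\qquad(x\in\Sigma).$$

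If $G_{a,b}$ has a unique minimizer $x_0$, write $\mathrm{gap}(x)=G_{a,b}(x)-G_{a,b}(x_0)$. Conditions $(I_\kappa)$, $(P_\kappa)$ and $(L_\kappa)$ then make sense for $(a,b)$, with $\mathrm{gap}(x)$ in place of $\mathcal E(f)$ and $x-x_0$ in place of $u$.

**Lemma 6.** *Let $A$ be a nonempty bounded set of pairs $(a,b)$ with unique minimizers. There is a compact $F\subset\mathbb R^D$ with the following properties.*

1. *If every pair in $A$ satisfies $(I_{\kappa'})$ for all $2<\kappa'<\kappa$, then $\dim S^+_\gamma(F)\ge\dim A+D-m-1$.*
2. *If every pair in $A$ satisfies $(P_\kappa)$ and $(L_\kappa)$, then $\dim S_\gamma(F)\ge\dim A+D-m-1$.*

*Proof.* First let $D=m+1$. For a large constant $R_0$ define

$$e(x)=\frac{(2x,\,1-\|x\|^2)}{1+\|x\|^2},\qquad\Pi_x=\Big\{f:\langle f,e(x)\rangle=R_0+\frac{\Psi(x)}{1+\|x\|^2}\Big\}.$$

The map $e$ is bi-Lipschitz from $\Sigma$ into the unit sphere. Let $F$ be the intersection of $\bigcup_{x\in\Sigma}\Pi_x$ with a sufficiently large closed ball. It is compact.

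For $(a,b)\in A$ put

$$c=\min G_{a,b},\qquad\theta=\tfrac12(a,\,b+c),\qquad R=R_0-\tfrac12(b-c),$$

and take $R_0$ large enough that always $R\ge1$. For two pairs, $|c-c'|\le\|a-a'\|/2+|b-b'|/4$. Hence $(a,b)\mapsto\theta$ is bi-Lipschitz.

Direct substitution shows that the distance from $\theta$ to $\Pi_x$ is

$$\rho(x)=R+\frac{\mathrm{gap}(x)}{1+\|x\|^2},$$

attained at $f_x=\theta+\rho(x)e(x)$, which lies in $F$ if the ball is large. Thus $f_{x_0}$ is the unique best approximation of $\theta$. For $f\in F\cap\Pi_x$,

$$\mathcal E(f)\asymp\mathrm{gap}(x)+\|f-f_x\|^2,\qquad\|f_x-f_{x_0}\|\asymp\mathrm{gap}(x)+\|x-x_0\|.$$

Taking $f=f_x$ transfers $(P_\kappa)$ and the family of conditions $(I_{\kappa'})$ to $\theta$. Under $(L_\kappa)$ for the pair, the same estimates give $\|f-f_{x_0}\|\le\mathcal E(f)^{1/\kappa+o(1)}$, because $\kappa>2$. So $(L_\kappa)$ transfers too, and lemma 2 applies.

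For larger $D$, replace $F$ by $F\times[-1,1]^{D-m-1}$ and $\theta$ by $(\theta,\theta')$, with $\theta'$ in the cube. The excess risk of $(f,f')$ is $\mathcal E_\theta(f)+\|f'-\theta'\|^2$, so the conditions persist. The third part of theorem 1 supplies the extra dimensions. ∎

In the next construction the coefficient $b$ is perturbed at random at every scale of a Cantor set. For the middle range of (1) we add a second coordinate along which the gap grows quadratically. A displacement of $h^{\kappa/2}$ in that coordinate already creates a gap of $h^\kappa$, so the perturbations at scale $h$ can be chosen afresh after each such displacement.

**Theorem 3.** *For every $D\ge2$ and $1<\gamma\le2$ there is a compact $F\subset V$ with $\dim S_\gamma(F)=s_D(\gamma)$.*

*Proof.* For $\gamma=2$, take the planar arc with polar equation $r=1+e^{-1/\phi}$, $0<\phi\le1$, together with its endpoint $(1,0)$. The origin has a unique best approximation and $M(\varepsilon)=\varepsilon^{-2+o(1)}$. Taking the product with a cube gives dimension $D-2$. From now on $\kappa$ is finite.

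*The construction.* For $n\ge2$ put

$$h_n=2^{-n^2},\qquad\tilde h_n=h_n^{\kappa/2},\qquad\tau_n=h_n^{\kappa-2}.$$

Let $\Omega$ be the set of sequences $\omega=(i_n,j_n)_{n\ge3}$ of pairs of integers with

$$0\le i_n<\lfloor h_{n-1}/(4h_n)\rfloor,\qquad0\le j_n<\lfloor\tilde h_{n-1}/(4\tilde h_n)\rfloor .$$

Define

$$p_n=\sum_{k\le n}4i_kh_k,\qquad p=\lim_np_n,\qquad q=\sum_k4j_k\tilde h_k,\qquad x_\omega=(p,q).$$

The tails of these two series after level $n$ lie in $[0,h_n]$ and $[0,\tilde h_n]$, respectively. This is the version with $m=2$. For $m=1$, set all $j_n=0$ and omit the second coordinate.

Attach to each finite initial word an independent random variable uniform on $[1,2]$. Let $\xi_n$ be the variable attached to the word of $\omega$ ending at level $n$. For $x=(x_1,x_2)$ set

$$Q_\omega(x)=2qx_2-q^2-\sum_{n\ge3}\tau_n\xi_n\big((x_1-p_n)^2+(x_2-q)^2\big).$$

Up to an additive constant, $Q_\omega(x)=\langle a_\omega,x\rangle-b_\omega\|x\|^2$, where

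$$b_\omega=\sum_n\tau_n\xi_n,\qquad a_\omega=\Big(2\sum_n\tau_n\xi_np_n,\ \ 2(1+b_\omega)q\Big).\tag{12}$$

The map $\omega\mapsto x_\omega$ is continuous and injective. Hence $\Psi(x_\omega)=Q_\omega(x_\omega)$ defines a continuous function on the compact set $\Sigma=\{x_\omega\}\subset B(0,1/2)$. Let $A=\{(a_\omega,b_\omega):\omega\in\Omega\}$.

*The exponent.* Let $\omega$ and $\omega'$ first differ at level $n$. Then $\|x_\omega-x_{\omega'}\|\le2h_{n-1}$. For $G=G_{a_\omega,b_\omega}$, the difference $G(x_{\omega'})-G(x_\omega)$ equals $Q_{\omega'}(x_{\omega'})-Q_\omega(x_{\omega'})$, which is

$$(1+b_\omega)(q-q')^2+\sum_{k\ge n}\tau_k\big[\xi_k(p'-p_k)^2-\xi'_k(p'-p'_k)^2\big].\tag{13}$$

If $i_n\ne i'_n$, then $|p'-p_k|\ge3h_n$ and $|p'-p_k'|\le h_n$ for all $k\ge n$. Every term is nonnegative, and (13) is at least $7h_n^\kappa$. If $j_n\ne j'_n$, then $|q-q'|\ge3\tilde h_n$, and (13) is at least

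$$9h_n^\kappa-2\sum_{k\ge n}h_k^\kappa\ge5h_n^\kappa .$$

So $x_\omega$ is the unique minimizer. Since $h_{n-1}=h_n^{1+o(1)}$, condition $(L_\kappa)$ holds.

Changing only the digit $i_n$ gives a point at distance $h_n^{1+o(1)}$ from $x_\omega$, for which (13) is $O(\tau_nh_{n-1}^2)=h_n^{\kappa+o(1)}$. So $(P_\kappa)$ holds as well.

*The dimension.* Choose $\omega,\omega'$ independently, with independent uniform digits. We show that

$$\mathbb E\,\|(a_\omega,b_\omega)-(a_{\omega'},b_{\omega'})\|^{-s}<\infty\tag{14}$$

for suitable $s$, where the expectation includes the variables $\xi$. By Fubini's theorem and theorem 1, this gives $\dim A\ge s$ almost surely.

The $i$-digits agree below level $n$ with probability $h_n^{1+o(1)}$. Independently, the $j$-digits agree below level $l$ with probability $\tilde h_l^{1+o(1)}$ when $m=2$. Given sequences that first differ at level $n$, the variables $\xi_n,\xi'_n$ are independent of each other and of all the remaining ones. In particular $b_\omega-b_{\omega'}$ has density at most $1/\tau_n$. There are three cases.

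(a) Let $m=1$, $\kappa\ge3$ and $0<s<1/(\kappa-2)$. Since $s<1$, the conditional expectation of $|b_\omega-b_{\omega'}|^{-s}$ is $O(\tau_n^{-s})$. So (14) is at most a constant times

$$\sum_nh_n^{1-s(\kappa-2)+o(1)}<\infty .$$

(b) Let $m=1$, $2<\kappa<3$ and $1<s<2/(\kappa-1)$. Condition also on all the variables $\xi$ except $\xi_n,\xi'_n$. By (12), the difference in (14) is an affine image of the uniform distribution on a unit square. The linear part has singular values comparable to $\tau_n$ and to $\sigma=\tau_n|p_n-p'_n|\ge\tau_nh_n$.

The difference thus has density $O(1/(\tau_n\sigma))$ and lies in a strip of width $O(\sigma)$. For $1<s<2$, the integral of $\|v\|^{-s}$ over such a strip is $O(\sigma^{2-s})$. The conditional expectation is therefore $O(\tau_n^{-s}h_n^{1-s})$, and (14) is at most a constant times

$$\sum_nh_n^{2-s(\kappa-1)+o(1)}<\infty .$$

(c) Let $m=2$, $3<\kappa<4$ and $1<s<6/\kappa$. By (12), $q$ is a Lipschitz function of $(a_\omega,b_\omega)$. The distance in (14) is thus at least a constant times $|b_\omega-b_{\omega'}|+|q-q'|$. Integrating over $\xi_n$ bounds the conditional expectation by $O(\tau_n^{-1}|q-q'|^{1-s})$.

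Almost surely the $j$-digits first differ at some level $l\ge n$, and then $|q-q'|\ge\tilde h_l$. Since $s<2$, (14) is at most a constant times

$$\sum_nh_n^{1+o(1)}\tau_n^{-1}\sum_{l\ge n}\tilde h_l^{\,2-s+o(1)}=\sum_nh_n^{3-s\kappa/2+o(1)}<\infty .$$

Let $s$ increase to the relevant threshold along a sequence, and fix a realization of $\xi$ that works for the whole sequence. Lemma 6 gives classes with $\dim S_\gamma(F)$ at least

$$D-2+\frac1{\kappa-2},\qquad D-2+\frac2{\kappa-1},\qquad D-3+\frac6\kappa$$

in cases (a), (b) and (c) respectively, the last for $D\ge3$. These cover all the ranges of $s_D(\gamma)$, and theorem 2 gives equality. ∎

For targets that are slow only along a sequence of accuracies we use widely separated scales. The construction is modelled on the usual proof of Jarník's theorem on well approximable numbers (see [6]).

**Theorem 4.** *For every $D\ge2$ and $1<\gamma\le2$ there is a compact $F\subset V$ with $\dim S^+_\gamma(F)=D-2+2/\gamma$.*

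*Proof.* Starting from $\rho_1=1/4$, choose integers $N_n$ inductively and put

$$h_n=\rho_n/N_n,\qquad\sigma_n=h_n^{\kappa-1},\qquad\rho_{n+1}=\sigma_nh_n/100 .$$

If $\kappa=\infty$, use $\sigma_n=h_n^{n+1}$. Take $N_n$ so large that $N_n\ge100\rho_n^{-n}$ and $\sigma_n\le1/(4N_n)$. Let $\Sigma$ consist of the numbers

$$x=\sum_n\rho_nt_n,\qquad t_n\in\{0,1/N_n,\dots,1\},$$

and set $\Psi(x)=\sum_n\rho_nt_n^2$. The digits are determined by $x$, the function $\Psi$ is continuous, and $\Sigma\subset[0,1/2]$.

Fix $b\in[0,1/4]$ and let $a\in[1/2,1]$. Fix the first $n-1$ digits, with partial sum $x_{n-1}$, and set the digits after level $n$ to zero. Up to a constant, $G_{a,b}$ is then the following function of $t_n$:

$$\rho_n\big[(1+b\rho_n)t_n^2-(a-2bx_{n-1})t_n\big].$$

Its real minimizer lies in $[1/10,1/2]$. The values of $a$ at which two adjacent digits tie for the minimum form an arithmetic progression with step between $2/N_n$ and $3/N_n$.

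Suppose that $a$ exceeds a tie value by an amount in $[\sigma_n,2\sigma_n]$. Then the larger of the two tied digits beats every other digit by at least $\sigma_nh_n$, and it beats the smaller one by at most $2\sigma_nh_n$. Restoring arbitrary later digits changes $G_{a,b}$ by at most $6\rho_{n+1}<\sigma_nh_n/10$.

We now build nested intervals of values of $a$, starting from $[1/2,1]$. Each interval of level $n-1$ carries digits $t_1,\dots,t_{n-1}$. Inside it keep all the intervals of length $\sigma_n$ just described, each labelled with its winning digit $t_n$.

Let $a$ lie in the limit set, and let $x_0$ have the corresponding digits. A point whose first different digit is at level $n$ is worse than $x_0$ by at least $\sigma_nh_n/2$. Hence $x_0$ is the unique minimizer. Lowering only its $n$th digit by one step gives a point at distance $h_n$ with gap at most $3\sigma_nh_n$. So $(I_{\kappa'})$ holds for every $\kappa'<\kappa$.

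For $n\ge2$, each interval of level $n-1$ contains at least $m_n=\lceil\sigma_{n-1}N_n/4\rceil=N_n^{1-o(1)}$ intervals of level $n$, separated by gaps at least $1/N_n$. For finite $\kappa$ we have $\sigma_{n-1}=N_{n-1}^{-(\kappa-1)+o(1)}$, so the second part of theorem 1 shows that the limit set has dimension at least $1/(\kappa-1)$. For $\kappa=\infty$ it is nonempty.

This holds for every $b\in[0,1/4]$. By the third part of theorem 1, the resulting pairs $(a,b)$ form a set of dimension at least $1+1/(\kappa-1)=2/\gamma$. Lemma 6 and theorem 2 finish the proof. ∎

## 5 Conclusion

A nonconvex class can have many slow targets whose best approximation is unique. Those with sample complexity $\varepsilon^{-\gamma+o(1)}$ have dimension at most $s_D(\gamma)$, those that are this slow along a sequence of accuracies have dimension at most $D-2+2/\gamma$, and both bounds are attained. For $\gamma\le4/3$, requiring slowness at every accuracy exactly doubles the smallest possible codimension.

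For the intermediate sets $S^-_\gamma(F)$, theorems 2 and 3 give the exact answer $s_D(\gamma)$ when $D=2$, when $\gamma\le4/3$, and when $\gamma=2$. In the remaining range they place it between $s_D(\gamma)$ and $D-4+4/\gamma$, and we have not determined its value.
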